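# One Comparison per Trajectory Suffices: The Optimal Feedback Complexity of Sequential Preference Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential preference ranking, each new random trajectory (the challenger) is compared with one earlier trajectory (the defender). The protocol was introduced to save human feedback, but how much it can save was unknown. We determine its feedback complexity for every reward class. If the level sets of the rewards have VC dimension $d\ge2$, then $\Theta((d+\ln(1/\delta))/\varepsilon)$ rounds are necessary and sufficient to order all but an $\varepsilon$ fraction of pairs correctly with probability $1-\delta$. Learning an entire preference order therefore costs the same as learning a single one of its level sets from labeled examples. This holds even when the pairwise comparison rules have infinite VC dimension. On a simple multi-task class, pairwise, sequential pairwise and root pairwise comparison all need $\Omega(d/\varepsilon^2)$ comparisons, and the exact cost with $k$ candidate defenders is $\Theta(d/\varepsilon+d/(k\varepsilon^2))$. For noisy and intransitive annotators, a second defender rule attains the first-order and low-noise rates of binary classification up to logarithms.

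## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a reward from comparisons of trajectories [2], and these comparisons are expensive. Hwang *et al.* [1] proposed SeqRank, which compares each fresh challenger with a defender taken from the history. They study two defenders, the latest trajectory and the best one so far, and show that transitivity then multiplies the number of labeled pairs by a constant. Their generalization bounds have order $1/\sqrt N$ up to logarithms, no better than their bound for independent pairs. They leave a tighter bound for future work.

Inferred labels are functions of the answers already given, so counting them does not measure what has been learned. We ask the underlying question: *with the best possible choice of defenders, how much feedback does it take to learn a reward?*

The answer depends only on the complexity of a single level set $\{r>t\}$. An order of accuracy $\varepsilon$ consists of about $1/\varepsilon$ such sets, while each challenger supplies one bit about one of them. Nevertheless, all of them can be learned for the price of one. The agent compares trajectories that its current model ranks close together, and transitivity makes the outcome informative about all more distant levels.

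Our contributions are the following.

- We show that the feedback complexity of every reward class is $\Theta((d+\ln(1/\delta))/\varepsilon)$, with absolute constants. This equals the optimal sample complexity of binary classification [3].
- Without any assumption of transitivity or correct specification, we obtain excess risk $\tilde O(\sqrt{\nu d/N}+d/N)$, where $\nu$ is the best risk in the class.
- We determine the trade-off between feedback and the number of candidate defenders. It shows that the existing rules can be quadratically worse than optimal, however their labels are augmented.

## 2 Related Work

**Statistical Theory of Preference Learning.** Zhu *et al.* [5] analyze linear rewards under parametric noise. Hanneke *et al.* [6] characterize alignment with binary rewards by a dimension that shatters pairs. Clémençon *et al.* [7] prove fast rates for ranking when all pairs in a sample are labeled, in terms of the complexity of the pairwise rules. Work on graph discriminators, high-arity learning and product spaces [8–10] shows that the VC dimension of one-dimensional slices controls uniform convergence over a full grid of pairs. Our parameter $d$ agrees with theirs up to a constant factor. Their estimators use all pairs in the sample, whereas our comparison graph is a forest.

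**Active Ranking.** Jamieson and Nowak [11] and Kane *et al.* [12] save comparisons by exploiting geometric structure. The closest work is that of Ailon [13] and Ailon *et al.* [14], who rank a finite pool with polylogarithmically many comparisons per item. Section 4.2 uses their idea of sampling pairs at every scale of rank distance and iterating weighted empirical risk minimization. What is new there is a guarantee for arbitrary reward classes that does not depend on the number of items. Assadi and Wang [15] study noisy comparisons with few stored items, with the goal of finding the best ones.

**Borrowed Techniques.** The proof of Theorem 1 uses doubling search [16] from a predicted position, as in sorting with predictions [17], together with linear probing. To avoid a logarithm, it applies uniform convergence only inside a fixed error region. That device comes from PAC learning [3, 4, 18].

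## 3 Learning a Reward Order from Sequential Comparisons

Let $\mathcal R$ be a class of real-valued reward functions on trajectories. We assume the usual measurability conditions, which are automatic for a finite replay buffer. The following assumptions parallel those of [1].

**(Sampling)** Challengers are independent draws from the distribution $\mu$ of the replay buffer, which the agent knows.

**(Completeness)** No reward in $\mathcal R$ ties two distinct trajectories.

**(Realizability)** The annotator answers according to some $r^*\in\mathcal R$. Section 4.2 drops this assumption.

In each round the agent sees a new challenger, selects a defender among the earlier challengers, and is told which is better. It may skip the comparison, but the round still counts. At the end it outputs a reward function. Its *error* is the probability that this reward and $r^*$ order two independent draws from $\mu$ differently.

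***Definition* 1.** *The **feedback complexity** $N_{\mathcal R}(\varepsilon,\delta)$ is the least $N$ such that, for every $\mu$, some $N$-round strategy has error at most $\varepsilon$ with probability at least $1-\delta$ for every $r^*\in\mathcal R$. The **level-set dimension** $d$ is the VC dimension of the sets $\{r>t\}$, for $r\in\mathcal R$ and $t\in\mathbb R$.*

Rewards whose level sets are halfspaces in $p$ features have $d\le p+1$, even if the halfspaces are not parallel. Bottleneck rewards $\min_{i\le p}\psi_i(\phi_i(x))$ with unknown increasing $\psi_i$ have $d\le p$.

**Rank Functions.** Attach an independent uniform tag to every draw, and order copies of a trajectory by their tags. From now on $\mu$ denotes the tagged distribution, which has no atoms. Tags can also break ties between distinct trajectories if the annotator reports them. By fact (T3) of Appendix A, this changes $d$ by at most a constant factor, so our upper bounds do not need completeness.

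Replace each reward by its rank function $h(x)=\mu\{z:z\prec x\}$. Let $\mathcal F$ be the resulting class and $f$ the rank function of $r^*$. Every $h\in\mathcal F$ is uniformly distributed on $[0,1]$ and orders almost every pair as its reward does. The sets $\{h\ge t\}$ and $\{h>t\}$ form a class of VC dimension at most $d$.

Let $\Delta(h,g)$ be the probability that $h$ and $g$ order a random pair differently. Define
$$e_{h,g}(t)=\mu\big(\{h\ge t\}\,\triangle\,\{g\ge t\}\big),\qquad \beta_\theta(h,g)=\big|\{t\in[0,1]:e_{h,g}(t)>\theta\}\big|,$$
where $|\cdot|$ is Lebesgue measure. We have the following form of the Diaconis–Graham inequality [19]:
$$\int_0^1 e_{h,g}(t)\,dt=\|h-g\|_1\le\Delta(h,g)\le8\|h-g\|_1.\tag{1}$$
Indeed, $\xi(x)=|h(x)-g(x)|$ is at most the mass of those $z$ for which $(x,z)$ is ordered differently. Conversely, every such pair has $|h(x)-h(z)|\le2\max(\xi(x),\xi(z))$, an event of probability at most $8\,\mathbb E\xi$.

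Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4 Choosing the Defender

We state the results and key lemmas here. Full proofs are in the supplementary material.

### 4.1 Feedback Complexity of the Protocol

**Theorem 1.** *For every reward class with level-set dimension $d\ge2$ and all $\varepsilon,\delta\in(0,1/20]$,*
$$c\,\frac{d+\ln(1/\delta)}{\varepsilon}\;\le\; N_{\mathcal R}(\varepsilon,\delta)\;\le\; C\,\frac{d+\ln(1/\delta)}{\varepsilon}.$$
*The upper bound is attained with an output in $\mathcal R$. If $d=\infty$, no finite number of rounds suffices.*

A class with $d<2$ induces only one order, so the theorem covers every nontrivial class. The upper bound comes from repeating a stage that halves the error at most levels.

**Lemma 1.** *Let $g\in\mathcal F$, let $\lambda\ge1$, and let $\varepsilon\le2$ be an integer power of two. In $C(d+\lambda)/\varepsilon$ rounds the agent can produce $g'\in\mathcal F$ with*
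$$\mathbb E\,\beta_{\varepsilon/4}(f,g')\le C_0\big(\beta_{\varepsilon/2}(f,g)+e^{-\lambda}\big),$$
*where $C_0\ge1$ is an absolute constant.*

A stage has three steps.

1. **Locate.** Store a sample of trajectories and search for the true rank of each, starting from its rank under $g$. The stored trajectories are the defenders, and the challengers serve as approximate thresholds.
2. **Generalize.** Use the located sample to learn which trajectories $g$ misplaces by a large amount.
3. **Refine.** The remaining uncertainty lies in bands of mass $O(\varepsilon)$ with bounded overlap. Compare random pairs inside each band.

The difficulty is in the first step. Challengers arrive at random ranks, their predicted ranks can be wrong, and many searches may need the same scarce challengers. We show that this congestion damages only a constant multiple of the levels that were already bad. Early stages are cheap, so they can be run at a confidence high enough to absorb the repeated factor $C_0$.

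### 4.2 Convergence with an Arbitrary Annotator

Now suppose that, when shown $(x,z)$, the annotator answers $Y=1$ ("$x$ is better") with an arbitrary probability $\eta(x,z)$, independently of the past. This allows any link function, mixtures of annotators, and cyclic preferences. For independent $x,z\sim\mu$, define the risk
$$R(h)=\Pr\big(Y\ne\mathbf 1[h(x)>h(z)]\big).$$
Let $h^*$ be a minimizer over $\mathcal F$, assumed to exist. Put $\nu=R(h^*)$ and $\mathcal E(h)=R(h)-\nu$.

**Theorem 2.** *Let $N\ge3$ and $\kappa=C(d+\ln(1/\delta))(\ln N)^7/N$. There is an $N$-round strategy whose output $\hat h\in\mathcal F$ satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le C\big(\sqrt{\nu\kappa}+\kappa\big).$$
*If $\Delta(h,h^*)\le B\,\mathcal E(h)^\alpha$ for all $h\in\mathcal F$, where $\alpha\in(0,1]$, then on the same event*
$$\mathcal E(\hat h)\le C\big((B\kappa)^{1/(2-\alpha)}+\kappa\big).$$
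*The strategy does not need to know $\nu$, $B$ or $\alpha$.*

The strategy runs $T=\lceil\log_2N\rceil$ epochs. Each epoch divides its comparisons equally among the dyadic scales of predicted rank distance, and then minimizes a weighted empirical risk.

**Lemma 2.** *Suppose $\kappa<1$. Given $g\in\mathcal F$, at most $N/T$ rounds produce a weighted empirical risk $\hat R$ such that, with probability at least $1-\delta/T$, all $h\in\mathcal F$ satisfy*
$$\big|\hat R(h)-\hat R(g)-R(h)+R(g)\big|\le\sqrt{\kappa\,\Delta(h,g)}+\kappa .$$

## 5 Comparison with Existing Defender Rules

We first return to the realizable setting. A strategy uses a *shortlist of size $k$* if, before each challenger arrives, it names at most $k$ earlier trajectories and then picks the defender among them. The shortlist may depend on the entire history. Sequential and root pairwise comparison have $k=1$, with or without restarts. So does conventional pairwise comparison, which spends two rounds on each pair.

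**A Multi-Task Class.** Let a trajectory be described by a task $i\in\{1,\dots,d\}$ and a score $s\in\mathbb N$. Let $\mathcal M_d$ consist of all tie-free rewards that increase with the score within each task. The agent must learn how scores compare across tasks. A level set is one threshold per task, so the level-set dimension is $d$. The pairwise rules have infinite VC dimension, since they shatter the pairs $((1,s),(2,s))$, $s\in\mathbb N$.

**Theorem 3.** *Let $d\ge2$, $\varepsilon\le1/20$ and $\delta=1/20$. With a shortlist of size $k$, every class of level-set dimension $d$ can be learned in*
$$O\!\left(\frac d\varepsilon+\frac d{k\varepsilon^2}\right)$$
*rounds, and $\mathcal M_d$ requires this order. Moreover, $\mathcal M_d$ requires $\Omega(d/\varepsilon)$ sampled trajectories even if their complete ranking is revealed.*

| Method | Comparisons on $N$ trajectories | $N$ needed for $\mathcal M_d$ |
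|---|---|---|
| Pairwise | $N/2$ | $\Omega(d/\varepsilon^2)$ |
| Sequential or root pairwise [1] | $N-1$ | $\Omega(d/\varepsilon^2)$ |
| Best rule with a shortlist of size $k$ | $\le N-1$ | $\Theta(d/\varepsilon+d/(k\varepsilon^2))$ |
| Theorem 1 | $\le N-1$ | $\Theta(d/\varepsilon)$ |
| All pairs labeled | $\binom N2$ | $\Theta(d/\varepsilon)$ |

**Table 1: Cost of reaching error $\varepsilon$.** The lower bounds hold for any label augmentation and any training method.

The same class shows that the term $\sqrt{\nu\kappa}$ in Theorem 2 is optimal up to logarithms. Theorem 1 already shows this for the term $\kappa$.

**Proposition 4.** *Let $K$ be a positive integer, $d\ge2$ and $N\ge Kd$. For every $N$-round strategy for $\mathcal M_d$, there are a distribution and an annotator with $\nu\le1/K$ for which the expected excess risk is at least $\frac1{32}\sqrt{(d-1)/(KN)}$.*

## 6 Conclusion

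With well-chosen defenders, sequential preference ranking learns any reward order at the cost of a single binary classification problem. The saving over independent pairs can be a factor of order $1/\varepsilon$. Obtaining that saving requires choosing the defender after seeing the challenger, from about $1/\varepsilon$ candidates.

**Limitations.** The results concern the order of trajectories under a fixed, known buffer distribution. They do not address the scale of the reward or policy optimization. The constants in Theorem 1 are very large, and we make no claim of computational efficiency. The separation in Theorem 3 is a worst case: for linear rewards, independent pairs already achieve error $O(1/N)$. We do not know the optimal logarithmic factors in Theorem 2.

---

# Supplementary Material

## A Standard Tools

We use Chernoff bounds and the following facts. For the VC inequalities, see [20]. Let $\mathcal S$ be a class of VC dimension at most $v$, where $v\ge1$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $\lambda\ge1$.

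**(T1)** Fix $\theta>0$. If $n\ge C_\theta(v+\lambda)$, then $\sup_{S\in\mathcal S}|P_n(S)-P(S)|\le\theta$ with probability at least $1-e^{-\lambda}$.

We also need a local form. If $P$ is atomless, $A$ is a fixed set with $P(A)\le\varepsilon\le1$, and $n\varepsilon\ge C'_\theta(v+\lambda)$, then $\sup_S|(P_n-P)(A\cap S)|\le\theta\varepsilon$ with probability at least $1-e^{-\lambda}$. To obtain it, enlarge $A$ to a set $A'$ of mass $\varepsilon$. Apply a Chernoff bound to the number of draws in $A'$, and apply the first statement to $P(\cdot\mid A')$.

**(T2)** If $n\ge2$ and $\tau\ge C(v\ln n+\lambda)/n$, then with probability at least $1-e^{-\lambda}$, all $S\in\mathcal S$ satisfy $|P_n(S)-P(S)|\le\sqrt{\tau P(S)}+\tau$.

**(T3)** Boolean combinations and Cartesian products of a bounded number of sets from such classes have VC dimension $O(v)$. This follows from the Sauer–Shelah lemma.

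**(T4)** Suppose the conditional probabilities of a sequence of adapted events always sum to at most $a$. For $k\ge6a$, the number $Z$ of events that occur satisfies $\Pr(Z\ge k)\le2^{-k}$. This follows from $\mathbb E\,4^Z\le e^{3a}$.

Dyadic subintervals of $[0,1]$ are closed on the left and open on the right, except that the last one contains $1$.

## B Proof of Lemma 1

Set
$$\gamma=2^{-10},\quad W=2^{20},\quad \ell=W\varepsilon,\quad w=8W\ell,\quad b=4w/\gamma,\quad m=\lceil C_1(d+\lambda)\rceil,$$
where $C_1$ is a sufficiently large absolute constant. The lengths $\ell<w<b$ are powers of two and constant multiples of $\varepsilon$. Write
$$E_t=\{f\ge t\}\,\triangle\,\{g\ge t\},\qquad e(t)=\mu(E_t),\qquad \zeta=\beta_{\varepsilon/2}(f,g)+e^{-\lambda}.$$
If $b\ge1$, only Step B.3 is run. Until then, assume $b<1$.

### B.1 Locating a Sample

Spend $n=m/\varepsilon$ rounds collecting *sample points* $x_1,\dots,x_n$. Each has a *marker* $a_i$, which starts at $g(x_i)$ and only moves to the right.

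The scales are the integers $j\ge0$ with $\ell_j:=2^j\ell\le1$. A *$j$-cell* is a dyadic interval of length $\ell_j$. Put $M=4n\ell=4Wm$. If a $0$-cell initially contains more than $M/2$ markers, the corresponding points are *frozen* and take no further part.

**Sweeps.** At the start of a sweep at scale $j$, some sample points are *placed* in $j$-cells, at most $M$ in each. The sweep lasts $2(j+1)M/\ell_j$ rounds. A challenger $z$ is compared with the first point that is placed in the cell containing $g(z)$ and has not yet been compared in this sweep, if there is one. That point is then *served*. If it wins, its marker moves to the left endpoint of that cell.

**Upward phase.** Run one sweep at each scale, in increasing order. The participants are the unfrozen points that won in all earlier sweeps. A participant's *first choice* is the third $j$-cell to the right of the one containing its marker. In index order, each participant is placed in the first cell, at or after its first choice, that has received fewer than $M$ points. If there is no such cell, it is not placed. A cell that receives $M$ points is *full*.

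**Downward phase.** Run five sweeps at each scale, in decreasing order. The participants at scale $j$ are the points that won in the upward sweep at scale $j$. A $j$-cell is *crowded* if it contains the markers of more than $M$ participants at the start of the sweep. Each participant whose marker is in an uncrowded cell is placed in the next cell, if there is one.

All sweeps together take at most $6\sum_j2(j+1)M/\ell_j\le192n$ rounds.

Call a level $t$ *resolved* if $e(t)\le\varepsilon$ and the final markers satisfy
$$\#\{i:\ g(x_i)<t\le f(x_i),\ a_i<t-w\}\le\gamma m,\tag{2}$$
$$\#\{i:\ g(x_i)<t,\ f(x_i)<t,\ a_i\ge t+w\}\le\gamma m.\tag{3}$$
Levels outside $(0,1)$ are almost surely resolved.

**Lemma 3.** *The expected number of unresolved multiples of $w$ is at most $C\zeta/\varepsilon$.*

*Proof.* **Step 1: most levels see few misleading challengers.** A *grid level* is a multiple of $\ell$ in $[0,1)$. Call it *clean* if $e(t)\le\varepsilon$ and the following hold.

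- (i) At most $2m$ sample points lie in $E_t$. None of them is frozen, and none is ever placed without being served.
- (ii) At most $M/16$ comparisons have their challenger in $E_t$.
- (iii) At most $\gamma m$ of the comparisons in (ii) have their defender in $E_t$ or occur at a scale with $\ell_j\ge W\ell$.

We claim that a grid level with $e(t)\le\varepsilon$ is clean with probability at least $1-e^{-\lambda}$.

For (i), more than $2m$ sample points lie in $E_t$ with probability at most $e^{-m/3}$. The expected number of frozen points in $E_t$ is at most $me^{-M/12}$. In a sweep at scale $j$, a given cell receives fewer than $M$ challengers with probability at most $e^{-(j+1)M/4}$. Hence the probability that one of at most $2m$ given points is ever placed but not served is at most $12m\sum_je^{-(j+1)M/4}$.

For (ii) and (iii), condition on the sample, and suppose that at most $2m$ of its points lie in $E_t$. Reveal each challenger in two steps: first its cell $I$, which determines the defender, and then the challenger itself. Given $I$, it lies in $E_t$ with probability $\mu(E_t\cap\{g\in I\})/\ell_j$.

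Each cell hosts at most $M$ comparisons per sweep. So these probabilities sum to at most $M\varepsilon/\ell_j$ in one sweep, and to at most $12M/W$ overall. Over scales with $\ell_j\ge W\ell$, they sum to at most $12M/W^2=48m/W$. Over comparisons with a defender in $E_t$, they sum to at most $2m\cdot6\sum_j\varepsilon/\ell_j\le24m/W$. By (T4), conditions (ii) and (iii) fail with probability at most $2^{-M/16}$ and $2^{-\gamma m}$. The claim follows for large $C_1$.

Let $D$ be the union of the intervals $[t,t+\ell)$ over all grid levels $t$ that are not clean. The function $e$ is $2$-Lipschitz and $e(1)=0$. Thus $e(t)>\varepsilon$ implies $e>\varepsilon/2$ on $[t,t+\varepsilon/4]\subset[0,1]$. At most $4\beta_{\varepsilon/2}(f,g)/\varepsilon$ grid levels therefore have $e(t)>\varepsilon$, and
$$\mathbb E|D|\le4W\zeta.\tag{4}$$

**Step 2: congestion occurs only near $D$.** The rest of the proof is deterministic. Say that $x_i$ *passes* $t$ if $g(x_i)<t\le a_i$ at some time. Such a point has beaten a challenger $z$ with $g(z)\ge t$. Either $f(x_i)\ge t$, so that $x_i\in E_t$, or $f(z)<t$, so that $z\in E_t$. Hence at most $2m+M/16\le M/8$ points pass a clean level.

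A point that won in the upward sweep at scale $j$ has $a_i-g(x_i)>2\ell_j$ from then on. It has therefore passed every level in the $j$-cell preceding the one that contains its marker. This gives:

$(\ast)$ *If a $j$-cell ever contains the markers of more than $M/8$ points that have won in the upward sweep at scale $j$, then the preceding $j$-cell is contained in $D$.*

We deduce that every full or crowded cell lies in an interval $I$ with $|I\cap D|\ge|I|/20$. For a crowded cell, take its union with its predecessor and apply $(\ast)$.

No cell is full at scale $0$, because of freezing. At a scale $j\ge1$, consider a maximal run of $k$ consecutive full cells. The $kM$ points placed there all had their first choice in the run. Before the sweep, their markers thus lay in the run shifted left by $3\ell_j$, which contains at most $2k$ cells of scale $j-1$. Each of these cells held at most $M$ of the markers, because the points had just won there.

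If $k'$ of these cells held more than $M/8$ of the markers, then $k'M+2kM/8\ge kM$, so $k'\ge3k/4$. Let $I$ be the run extended to the left by $4\ell_j$. By $(\ast)$, $|I\cap D|\ge3k\ell_j/8$. Since $|I|\le5k\ell_j$, the deduction is complete.

Call a grid level *blocked* if, for some $j$, it is within distance $w+8\ell_j$ of a $j$-cell that was ever full or crowded. If $t$ is blocked, then $[t,t+\ell)$ lies in a constant-factor dilate of one of the intervals $I$ above. Select disjoint intervals $I$ greedily, longest first. Their total length is at most $20|D|$, and every $I$ meets a selected interval at least as long. So the union of all the dilates has measure at most $C|D|$.

Consequently, at most $C|D|/\ell$ grid levels are blocked or not clean. By (4), it remains to show that a clean, unblocked level $t$ is resolved.

**Step 3: proof of (2).** Let $g(x_i)<t\le f(x_i)$, so that $x_i\in E_t$. By (iii), all but $\gamma m$ such points never meet a challenger from $E_t$. Consider one that does not. By (i), it wins whenever it is placed in a cell contained in $[0,t)$.

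Let $j$ be the first scale at which it does not win in the upward phase. Such a scale exists, since no point is placed when $\ell_j=1$. At that time $a_i>t-4\ell_j$. Otherwise its first choice would lie in $[0,t)$. Since it did not win, the last $j$-cell contained in $[0,t)$ would then be full, and $t$ would be blocked.

The point takes part in the downward sweeps at all scales $s<j$. Suppose that $a_i>t-4\ell_{s+1}=t-8\ell_s$ before the sweeps at scale $s$. As long as $a_i\le t-4\ell_s$, its cell is not crowded, because $t$ is unblocked. The next cell lies in $[0,t)$, so the point wins. Five wins advance the marker by more than $4\ell_s$. Hence $a_i>t-4\ell_s$ after these sweeps. By induction, the final marker exceeds $t-4\ell>t-w$.

**Step 4: proof of (3).** Let $g(x_i)<t$ and $f(x_i)<t$. Every move of $a_i$ to a position at least $t$ is a win against a challenger from $E_t$. By (iii), all but $\gamma m$ such points make these moves only at scales with $\ell_j<W\ell$. Suppose that one of these points reaches $t+w$.

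Consider its moves that end at or after $t$ and start before $t+w$. Their total length exceeds $w$. None of them skips a full cell, since some skipped cell would be within $w+3\ell_j$ of $t$. So at scale $j$, the upward move contributes at most $3\ell_j$ and the downward moves at most $5\ell_j$. The total is less than $8W\ell=w$, a contradiction. ∎

### B.2 Generalizing from the Markers

Partition $[0,1]$ into *blocks* of length $b$. For a block $J$ with endpoints $u$ and $u+b$, put $J^+=[u-b,u+2b)$. Let $G_J$ be the set of multiples of $w$ in $[u-b,u+2b]$. For $h\in\mathcal F$, define
$$L=\{g<u-b\},\qquad A_t=L\cap\{f\ge t\},\qquad H_t=L\cap\{h\ge t\}.$$
Let $\mu_n$ be the empirical measure of the sample, and put $Q(t)=\frac1n\#\{i:x_i\in L,\ a_i\ge t\}$.

Say that $h$ *fits* $J$ if, for all $t\in G_J$,
$$\mu(H_t)\le Q(t-w)+2\gamma\varepsilon,\qquad \#\{i:x_i\in L\setminus H_t,\ a_i\ge t+w\}\le\gamma m.\tag{5}$$
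The agent can check these conditions. It chooses $h_1\in\mathcal F$ that fits as many blocks as possible.

**Lemma 4.** *Apart from an expected number $C\zeta/\varepsilon$ of blocks, every block $J$ has the following property. For all $t\in J$, the sets $\{f\ge t\}$ and $\{h_1\ge u+2b\}$ differ by mass at most $13\gamma\varepsilon$ within $L\cap\{h_1\notin J^+\}$.*

*Proof.* Call $J$ *sound* if every $t\in G_J$ is resolved and satisfies
$$\sup_{h\in\mathcal F,\ s\in\mathbb R}\big|(\mu_n-\mu)(A_t\cap\{h<s\})\big|\le\gamma\varepsilon.\tag{6}$$
Taking $s>1$ shows that (6) also covers $A_t$ itself. For $t\in G_J$, the set $A_t$ is a fixed subset of $E_t$. So when $e(t)\le\varepsilon$, (T1) shows that (6) fails with probability at most $e^{-\lambda}$. Each $G_J$ has constant size, and each level belongs to at most four of them. By Lemma 3, the expected number of unsound blocks is at most $C\zeta/\varepsilon$.

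By (2), (3) and (6), $f$ fits every sound block. So the number of blocks that $h_1$ does not fit is at most the number of unsound blocks. It therefore suffices to prove the property for a sound block that $h=h_1$ fits.

Let $t-2w$ and $t+2w$ belong to $G_J$. A sample point in $A_{t+2w}\setminus H_t$ is counted in (2) at level $t+2w$ if $a_i<t+w$, and in (5) otherwise. There are thus at most $2\gamma m$ of them, and (6) gives
$$\mu(A_{t+2w}\setminus H_t)\le3\gamma\varepsilon .$$
Next, (3) at level $t-2w$ gives $Q(t-w)\le\mu_n(A_{t-2w})+\gamma\varepsilon$. Together with (5) and (6), this yields
$$\mu(H_t)\le\mu(A_{t-2w})+4\gamma\varepsilon.$$

The sets $A_t$ are nested and have mass at most $\varepsilon$. Each of $[u-b,u]$ and $[u+b,u+2b]$ splits into $1/\gamma$ intervals of the form $[t-2w,t+2w]$. So each contains one with $\mu(A_{t-2w}\setminus A_{t+2w})\le\gamma\varepsilon$. Call their centers $t_1$ and $t_2$. For $t\in\{t_1,t_2\}$, we obtain
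$$\mu(A_t\setminus H_t)\le4\gamma\varepsilon,\qquad \mu(H_t\setminus A_t)=\mu(H_t)-\mu(A_t)+\mu(A_t\setminus H_t)\le9\gamma\varepsilon .$$

Now let $t\in J$ and $x\in L$. If $f(x)\ge t$ and $h_1(x)<u-b$, then $x\in A_{t_1}\setminus H_{t_1}$. If $f(x)<t$ and $h_1(x)\ge u+2b$, then $x\in H_{t_2}\setminus A_{t_2}$. The total mass is at most $13\gamma\varepsilon$. ∎

Repeat B.1 and B.2 with all answers reversed and every rank function $h$ replaced by $1-h$. This produces $h_2\in\mathcal F$ with the corresponding guarantee on $\{g\ge u+2b\}$. Endpoints of intervals affect only null sets.

### B.3 Refining within Bands

For each block, define the *band*
$$B_J=\{g\in J^+\}\cup\{h_1\in J^+\}\cup\{h_2\in J^+\}.$$
Rank functions are uniform, so $b\le\mu(B_J)\le9b$. Every point lies in at most nine bands. Also define
$$S_J=\big(\{g<u-b,\ h_1\ge u+2b\}\cup\{g\ge u+2b,\ h_2\ge u+2b\}\big)\setminus B_J,$$
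and consider the following condition on $h\in\mathcal F$:
$$\mu\big((\{h\ge t\}\setminus B_J)\,\triangle\,S_J\big)\le\varepsilon/32\quad\text{for all }t\in J.\tag{7}$$
Since $26\gamma\le1/32$, Lemma 4 and its mirror image show that $f$ violates (7) on an expected number at most $C\zeta/\varepsilon$ of blocks.

Run $36m/b$ further rounds. Assign each challenger to at most one band, giving probability $1/9$ to each band that contains it. Within each band, compare the second assigned challenger with the first, the fourth with the third, and so on. Except with probability $e^{-m/2}$, a band receives at least $m$ pairs. They are independent, with law $\mu(\cdot\mid B_J)^{\otimes2}$.

If $b\ge1$, use instead the single block $[0,1]$, with $B_J$ the whole space and $S_J=\emptyset$, and collect $m$ pairs in $2m$ rounds. Then (7) is trivial and $\mu(B_J)\le9b$ still holds.

Say that $h$ is *accepted* on $J$ if it satisfies (7) and ranks the winner higher in every comparison made in that band. Let $g'\in\mathcal F$ be accepted on as many blocks as possible. Almost surely, $f$ is accepted wherever it satisfies (7). So, apart from an expected number $C\zeta/\varepsilon$ of blocks, both $f$ and $g'$ are accepted.

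Suppose both are accepted on $J$, but $e_{f,g'}(t)>\varepsilon/4$ for some $t\in J$. The sets $U=\{f\ge t>g'\}$ and $V=\{g'\ge t>f\}$ have equal mass, which therefore exceeds $\varepsilon/8$. By (7), at most $\varepsilon/16$ of the mass of $U\cup V$ lies outside $B_J$. Each set thus has conditional probability at least $\varepsilon/(144b)$ in $B_J$, and this is an absolute constant.

No compared pair in this band lies in $U\times V$, because $f$ and $g'$ order such pairs oppositely. By (T3), the possible sets $U\times V$ form a class of VC dimension $O(d)$. By (T1), the probability that the $m$ pairs miss any such set of this size is at most $e^{-\lambda}$.

Hence the expected total length of the blocks on which $e_{f,g'}$ exceeds $\varepsilon/4$ somewhere is at most $C\zeta$. The whole stage takes $O(m/\varepsilon)$ rounds. This proves Lemma 1. ∎

## C Proof of Theorem 1

**Upper bound.** Let $K=\lceil\log_2(64/\varepsilon)\rceil$, and start from any $g_0\in\mathcal F$. For $k=1,\dots,K$, obtain $g_k$ from $g_{k-1}$ by Lemma 1, with accuracy parameter $2^{2-k}$ and
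$$\lambda_k=\ln(1/\delta)+(K-k+1)\ln(4C_0).$$
The number of rounds is at most $\sum_kC(d+\lambda_k)2^k\le C(d+\ln(1/\delta))/\varepsilon$.

Since $\beta_1(f,g_0)=0$, induction gives
$$\mathbb E\,\beta_{2^{-k}}(f,g_k)\le\sum_{j=1}^kC_0^{k-j+1}e^{-\lambda_j}\le\frac\delta3\,4^{-(K-k)}.$$
Define $\Phi(h)=\sum_{k=1}^K2^{-k}\beta_{2^{-k}}(h,g_k)$, which the agent can evaluate. Then $\mathbb E\,\Phi(f)\le\delta2^{-K}$, so $\Phi(f)\le2^{-K}$ with probability at least $1-\delta$.

Output $\hat h\in\mathcal F$ with $\Phi(\hat h)\le\inf_{\mathcal F}\Phi+2^{-K}$. The triangle inequality gives
$$\beta_{2^{1-k}}(\hat h,f)\le\beta_{2^{-k}}(\hat h,g_k)+\beta_{2^{-k}}(f,g_k).$$
On the event above, it follows that
$$\|\hat h-f\|_1=\int_0^1\beta_\theta(\hat h,f)\,d\theta\le2^{1-K}+2\Phi(\hat h)+2\Phi(f)\le8\cdot2^{-K}.$$
By (1), the error is at most $\varepsilon$.

**Lower bound.** Take $d$ trajectories shattered by level sets. Each nonempty subset of them consists, under some reward, of its worst element and those that beat it. So for some element $z$, at least $(2^d-1)/d>1$ patterns of wins against $z$ occur among the others. By the Sauer–Shelah lemma, there are $q\ge\max(1,cd)$ trajectories $y_1,\dots,y_q$ on which all $2^q$ patterns occur. Fix one reward for each pattern and choose $r^*$ uniformly among them.

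Put $p=8\varepsilon\le1/2$. Give mass $1-p$ to $z$ and mass $p/q$ to each $y_i$. Misordering $y_i$ and $z$ costs $2(1-p)p/q\ge p/q$. A successful output therefore misorders at most $q/8$ of these pairs.

Condition on the challengers and the agent's randomness, and let $Z$ be the number of challengers other than $z$. At most $Z$ distinct questions compare some $y_i$ with $z$. At most $Z$ rounds compare two of the $y_i$, since each needs one of them as its challenger. All other answers are determined. So there are at most $4^Z$ possible transcripts.

The output for one transcript succeeds on at most $\sum_{i\le q/8}\binom qi\le2^{0.55q}$ patterns. If $Z\le q/10$, the conditional success probability is thus at most $2^{-q/4}<0.85$. Hence
$$\delta\ge0.15\,\Pr(Z\le q/10).$$
Since $\delta\le1/20$, this gives $Np=\mathbb EZ\ge q/15$. It also gives $\delta\ge0.15(1-p)^N\ge0.15e^{-2pN}$, so $Np\ge c\ln(1/\delta)$. Together these prove the bound. If $d=\infty$, the argument applies with arbitrarily large $q$. ∎

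## D Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Put $m=\lfloor N/(5T^2)\rfloor$ and $\tau=C_2(d+\ln(1/\delta))(\ln N)/m$, with $C_2$ a large constant. If the constant in $\kappa$ is large enough, then $\kappa<1$ implies $m\ge2$ and $\tau\le1/8$. Let $K$ be the power of two with $\tau\le1/K<2\tau$.

*Sampling.* Divide the trajectories into $K$ buckets of equal mass according to $g$, and arrange the buckets in a cycle. Ring $0$ consists of the pairs whose buckets have cyclic distance at most $1$. For $1\le j<\log_2K$, ring $j$ consists of those with cyclic distance in $[2^j,2^{j+1})$. These at most $T$ rings partition the pairs. Put $v_j=2^j/K$. Ring $j$ has mass $p_j\le3v_j$, and for $j\ge1$ its pairs satisfy $|g(x)-g(z)|\ge v_j/2$.

For each ring, first spend $4m$ rounds collecting a pool. For each of the next $m$ challengers, choose uniformly one of the bucket offsets that define the ring. Use as defender the first unused pool member in the bucket at that offset.

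A bucket has supply $\mathrm{Bin}(4m,1/K)$ and demand $\mathrm{Bin}(m,1/K)$, so it runs out with probability at most $2e^{-m\tau/3}$. By a union bound, except with probability $\delta/(2T)$, the pairs coincide in every ring with $m$ independent draws from $\mu\times\mu$ conditioned on that ring. At most $5mT\le N/T$ rounds are used.

Let $P_j$ be the law of $(x,z,Y)$ restricted to ring $j$, without normalization. Let $\hat P_j$ be $p_j$ times the empirical measure of the sample from that ring. Define $\hat R(h)=\sum_j\hat P_j(h\text{ errs})$.

*Boxes.* A *box* is a set of the form
$$\{(x,z,Y):h(x)\in I,\ h(z)\in I',\ \mathbf 1[g(x)>g(z)]=a,\ Y=y\},$$
where $h\in\mathcal F$, $I$ and $I'$ are intervals, and $a,y\in\{0,1\}$. Boxes have VC dimension $O(d)$. By (T2) and Cauchy–Schwarz, the following holds in every ring, except with total probability $\delta/(2T)$. Any $q$ boxes $Z_1,\dots,Z_q$ with $\sum_iP_j(Z_i)\le\pi$ satisfy
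$$\sum_i|\hat P_j(Z_i)-P_j(Z_i)|\le\sqrt{q\tau p_j\pi}+q\tau p_j.\tag{8}$$

*Decomposition.* Fix $h$ and $j$, and put $\rho=\Delta(h,g)+2\tau$. For dyadic $u\le1$, let $F_u$ be the event that $h(x)$ and $h(z)$ lie in the same dyadic interval of length $u$. We claim that
$$P_j(F_u)\le16\rho u/v_j\qquad\text{for }u\le v_j/4.\tag{9}$$
For $j=0$, this follows from $P_0(F_u)\le u$ and $v_0\le\rho$. For $j\ge1$, one member of the pair must have $|h-g|\ge v_j/8$. By (1) and Markov's inequality, such points have mass at most $8\rho/v_j$. Given that member, the other lies in a set of mass $u$. This proves (9).

Let $u_0$ be the power of two with $\frac18v_j\sqrt{\tau/\rho}<u_0\le\frac14v_j\sqrt{\tau/\rho}$. For dyadic $u\in(u_0,1]$, let $F'_u$ be the part of $F_u\setminus F_{u/2}$ on which $h$ and $g$ predict differently. It is a disjoint union of $4/u$ boxes, and the loss difference between $h$ and $g$ is constant on each.

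We have $P_j(F'_u)\le16\rho u/v_j$. This follows from (9) if $u\le v_j/4$, and from $P_j(F'_u)\le\rho$ otherwise. By (8), the set $F'_u$ contributes at most
$$\sqrt{192\,\tau\rho}+12\tau v_j/u_0\le C\sqrt{\tau\rho}$$
to the deviation of the loss difference.

Outside these sets, the loss difference vanishes except on $F_{u_0}$, where its absolute value is at most $1$. The set $F_{u_0}$ is a disjoint union of $4/u_0$ boxes. By (9) and (8), both $P_j(F_{u_0})$ and $\hat P_j(F_{u_0})$ are at most $C\sqrt{\tau\rho}$.

Since $u_0\ge c\tau^{3/2}\ge cN^{-3/2}$, there are $O(\ln^2N)$ pairs $(j,u)$. The total deviation is at most
$$C\ln^2N\,\sqrt{\tau(\Delta(h,g)+2\tau)}\le\sqrt{\kappa\Delta(h,g)}+\kappa,$$
because $\tau\le C(d+\ln(1/\delta))(\ln N)^3/N$. ∎

**Proof of Theorem 2.** The claims are trivial if $\kappa\ge1$. Otherwise, start from any $g\in\mathcal F$ and run $T$ epochs, each replacing $g$ by a minimizer $g'$ of $\hat R$. With probability at least $1-\delta$, the bound of Lemma 2 holds in all epochs.

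Let $\omega$ be any nondecreasing function with $\Delta(h,h^*)\le\omega(\mathcal E(h))$ for all $h\in\mathcal F$. One valid choice is $\omega(s)=2\nu+s$, since $\Delta(h,h^*)\le R(h)+R(h^*)$. Under the additional hypothesis, $\omega(s)=Bs^\alpha$ is also valid.

Put $s=\max(\mathcal E(g),\mathcal E(g'))$. Applying Lemma 2 to $g'$ and to $h^*$ gives
$$\mathcal E(g')\le\sqrt{\kappa\Delta(g',g)}+\sqrt{\kappa\Delta(h^*,g)}+2\kappa\le3\sqrt{\kappa\,\omega(s)}+2\kappa .$$
The right side is at most $s/2$ whenever $s\ge s^*$. Here $s^*=C(\sqrt{\nu\kappa}+\kappa)$ for the first choice of $\omega$, and $s^*=C((B\kappa)^{1/(2-\alpha)}+\kappa)$ for the second.

Therefore $\mathcal E(g')\le\max(s^*,\mathcal E(g)/2)$. After $T$ epochs the excess risk is at most $\max(s^*,1/N)=s^*$. ∎

## E Proofs of Theorem 3 and Proposition 4

**Upper bound in Theorem 3.** During a sweep, each cell has at most one point that is next in line as defender. In Step B.3, each band has at most one waiting defender. In every stage there are $O(1/\varepsilon)$ cells or bands.

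Split them into groups of at most $k$. Run each sweep, and each Step B.3, once per group, ignoring challengers that belong to other groups. Every cell and band is served for the same number of rounds as before, so the analysis is unchanged. The total number of rounds grows by a factor $O(1+1/(k\varepsilon))$.

**Lower bounds in Theorem 3.** Let $K=\lfloor1/(16\varepsilon)\rfloor$. For $s\le K$, call $\{(i,s):i\le d\}$ a *tier*, and let $\mu$ be uniform on these $Kd$ trajectories. Order the tiers by score, and order each tier by an independent uniform permutation. Every such order comes from a reward in $\mathcal M_d$.

Let $Z$ count the comparisons within a tier. A shortlist meets at most $k$ tiers and is fixed before the challenger is drawn. Hence
$$\mathbb EZ\le N\min(1,k/K).$$
Call a trajectory *untouched* if it takes part in none of these comparisons. At most $2Z$ trajectories are touched. So at least $(d-1)(Kd-4Z)$ ordered pairs consist of two distinct untouched trajectories from the same tier.

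Exchanging the ranks of two such trajectories preserves the transcript. The output therefore misorders them with conditional probability $1/2$. If $\mathbb EZ\le Kd/8$, the expected error within tiers is at least
$$\frac12\cdot\frac{(d-1)Kd/2}{(Kd)^2}\ge\frac1{8K}.$$
That error never exceeds $1/K$. So it exceeds $1/(16K)\ge\varepsilon$ with probability at least $1/16>\delta$. A successful strategy must thus have
$$N>\frac{Kd}8\max\Big(1,\frac Kk\Big)\ge c\Big(\frac d\varepsilon+\frac d{k\varepsilon^2}\Big).$$

If the complete ranking of $N$ draws is revealed, call a trajectory untouched when it was never drawn. The same argument, with $N$ in place of $2Z$, gives $N>Kd/4$. ∎

**Proof of Proposition 4.** Use $K$ tiers. Give $(1,s)$ mass $1/(2K)$, and give each other trajectory in its tier mass $1/(2K(d-1))$. Put $q=K(d-1)$ and $a=\frac18\sqrt{q/N}$. Choose $q$ independent uniform signs $\theta_{i,s}$, for $2\le i\le d$ and $s\le K$.

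Across tiers, the annotator prefers the higher score, and between copies it follows the tags. It prefers $(i,s)$ to $(1,s)$ with probability $\frac12+a\theta_{i,s}$. In the remaining cases it tosses a fair coin. Some reward in $\mathcal M_d$ is Bayes optimal, and it errs only within tiers, so $\nu\le1/K$. Every sign that the output gets wrong adds $a/(Kq)$ to its excess risk.

Each answer depends on at most one sign. Flipping that sign changes the law of the answer by Kullback–Leibler divergence at most $16a^2$. By the chain rule, flipping one sign changes the law of the transcript by divergence at most $16a^2N/q=1/4$, on average over $\theta$ and the choice of sign.

By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/2$. So at least a quarter of the signs are wrong in expectation. For some $\theta$, the expected excess risk is therefore at least
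$$\frac a{4K}=\frac1{32}\sqrt{\frac{d-1}{KN}}.\qquad∎$$
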